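# A Regularizer with Optimal Sparsity and Optimal Convergence Rate for Multi Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularizer for Multi Kernel Learning (MKL) should be accurate, select few kernels, and be fast to minimize. The last two goals appear to conflict, because strong convexity speeds up optimization but spreads weight over similar kernels. We show that in the worst case there is no conflict. Given $F$ kernels, we construct a randomized, data-independent, strongly convex regularizer with bias at most $\epsilon$ on the group-norm ball of radius $B$. On every training set, its exact minimizer selects $O(B^2\ln^2F/\epsilon^2)$ kernels in expectation for Lipschitz losses such as the hinge, and $O(B^2\ln F/\epsilon)$ for smooth losses such as the logistic. A stochastic gradient method with sparse iterates minimizes the objective at rate $O(B^2\ln F/(\epsilon T))$. The kernels only need to be bounded. We also prove that, for large $F$ and $T$, no data-independent convex regularizer with the same bias improves any one of these three bounds by more than a constant, even if it gives up the other two.

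## 1. Introduction

Multi Kernel Learning trains a predictor while choosing among $F$ candidate kernels (Lanckriet et al., 2004; Bach et al., 2004). The original formulation uses a group $l_1$ norm, which can discard kernels but is not strongly convex. The $l_p$ formulations (Kloft et al., 2009) are easier to optimize but do not discard kernels. Tomioka & Suzuki (2010) interpolate with an elastic net.

Orabona & Jie (2011) proposed to design the regularizer together with its optimization algorithm. Their method, UFO-MKL, has a convergence rate logarithmic in $F$, and its thresholding step can set kernels exactly to zero. Their analysis does not say how many kernels survive, and no general bound is possible. With $F$ copies of one kernel, the solution is unique and symmetric, so it selects all of them or none. This is the grouping effect of Zou & Hastie (2005). It leaves open the question behind their design: how sparse can a convex formulation be, how fast can it be solved, and must one be traded for the other?

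Existing guarantees on the selected set restrict the data through incoherence, eigenvalue or irrepresentability conditions, and usually assume a sparse target (Bach, 2008; Bickel et al., 2009; Suzuki et al., 2011). Sparse oracle inequalities involve similar quantities (Koltchinskii & Yuan, 2010). Stochastic dual averaging identifies the support of the solution under smoothness and nondegeneracy (Lee & Wright, 2012), but this does not bound its size. Guarantees for all data are available if one does not ask for the minimizer of a convex objective. Greedy selection and random sparsification reach accuracy $\epsilon$ with $O(B^2/\epsilon^2)$ features, or $O(B^2/\epsilon)$ for smooth losses, and these orders are tight (Shalev-Shwartz et al., 2010). See Jin et al. (2013) for a greedy MKL method.

In this paper we solve the design problem up to absolute constants. We give one regularizer such that: 1) it has bias $\epsilon$ and is as strongly convex as the UFO-MKL regularizer, which gives the rate $O(B^2\ln F/(\epsilon T))$; 2) for every Lipschitz loss, its minimizer and each iterate of the algorithm select $O(B^2\ln^2F/\epsilon^2)$ kernels, with an extra factor $\ln M$ for $M$ classes; 3) for smooth losses the minimizer selects only $O(B^2\ln F/\epsilon)$ kernels; 4) the rate and the two binary sparsity bounds are each optimal among all data-independent convex regularizers with that bias. Thus the price of obtaining sparsity by convex regularization is exactly to replace $\epsilon$ by $\epsilon/\ln F$, and strong convexity costs nothing more.

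Several ingredients come from earlier work. Random penalty weights appear in the randomized Lasso of Meinshausen & Bühlmann (2010), who analyze them under a sparse eigenvalue assumption. Exponential shifts are a known way to avoid near-ties (Kalai & Vempala, 2005; Miller et al., 2013). Sorted penalties (Bogdan et al., 2015) and shifted entropies (Buchbinder et al., 2014) are also known. Epasto et al. (2020) construct a sorting-based soft-max with exact zeros, and show that a factor $\ln F$ in its Lipschitz constant is unavoidable. Their map is deterministic and can have full support. The combination of sampling and change of measure in Lemma 3 follows Langford et al. (2001).

Section 2 fixes the notation and tools, and Section 3 states the design problem. Section 4 gives the regularizer, the algorithm and the upper bounds. Section 5 proves the lower bounds.

## 2. Preliminaries

Throughout, $F\ge3$, $B\ge1$ and $0<\epsilon\le1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

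Kernel $j$ has a feature map $\phi^j$ into a nonzero Hilbert space $\mathbb H_j$, with $\|\phi^j(\cdot)\|\le1$. We write $\phi=[\phi^1,\dots,\phi^F]$ and $w=[w^1,\dots,w^F]$. The norm $\|w\|_{2,1}=\sum_j\|w^j\|$ has dual norm $\|w\|_{2,\infty}=\max_j\|w^j\|$. The number of selected kernels, that is, of nonzero blocks, is $\|w\|_{2,0}$. We set $\mathcal B=\{w:\|w\|_{2,1}\le B\}$. The sorted entries of $z\in\mathbb R^F$ are $z_{(1)}\ge\dots\ge z_{(F)}$.

A training set of size $N$ defines continuous convex losses $\ell_1,\dots,\ell_N$ and the risk $R=\frac1N\sum_i\ell_i$. We assume that, for some $M\ge2$, there are vectors $a_{iy}$ such that

$$\|a_{iy}\|_{2,\infty}\le2,\qquad -\partial\ell_i(w)\subseteq\operatorname{conv}\{a_{i1},\dots,a_{iM}\}\quad\text{for all } i,w. \tag{1}$$

The multiclass and structured hinge losses with $M$ labels satisfy (1) with $a_{iy}=\phi(x_i,y_i)-\phi(x_i,y)$. A *scalar loss* has the form $\ell_i(w)=h_i(w\cdot\phi(x_i))$ with $h_i$ convex and 1-Lipschitz. It satisfies (1) with $M=2$ and the vectors $\pm2\phi(x_i)$. We call it *smooth* if $h_i'$ is also 1-Lipschitz. In that case we have the standard inequality

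$$h_i(s')\ge h_i(s)+h_i'(s)(s'-s)+\tfrac12\big(h_i'(s')-h_i'(s)\big)^2 . \tag{2}$$

A Gumbel variable has distribution function $\exp(-e^{-x})$. The maximum of $n$ independent copies, minus $\ln n$, is again Gumbel. We use the following known facts.

**(F1)** If $\Omega$ is proper, closed and $\mu$-strongly convex w.r.t. a norm, then $\nabla\Omega^*(\theta)$ is the unique maximizer of $\theta\cdot w-\Omega(w)$. Moreover $\Omega^*(\theta+d)\le\Omega^*(\theta)+\nabla\Omega^*(\theta)\cdot d+\|d\|_*^2/(2\mu)$ (Kakade et al., 2009).

**(F2)** If $X_1,\dots,X_n$ are independent centered vectors in a Hilbert space with $\|X_i\|\le b$, then $\Pr(\|\sum_iX_i\|\ge s)\le2e^{-s^2/(2nb^2)}$ (Pinelis, 1994).

**(F3)** For distributions $P,P_0$ on a finite set and any function $G$, we have $\mathbb E_PG\le \mathrm{KL}(P\|P_0)+\ln\mathbb E_{P_0}e^G$. This is the Donsker–Varadhan inequality.

**(F4)** If $\xi$ has independent Gumbel coordinates and $V$ is $L$-Lipschitz in the Euclidean norm, then $\operatorname{Var}V(\xi)\le CL^2$. This is the tensorized Poincaré inequality for log-concave laws on the line (Bobkov, 1999).

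**(F5)** If the $U_j$ are independent and uniform on $[-\frac12,\frac12]$ and $w\ne0$, then $\sum_jw_jU_j$ has density at most $\sqrt2/\|w\|_2$ (Ball, 1986).

## 3. Multi Kernel Learning and Regularizers

An MKL formulation minimizes $f=R+\Omega$. Multiplying $\Omega$ by a large constant can make the problem both easy and sparse, at the expense of accuracy. Regularizers must therefore be compared at equal bias.

**Definition 1.** A *$(B,\epsilon)$-regularizer* is a closed convex function $\Omega$ with values in $[0,\infty]$, possibly random but drawn independently of the data, such that $\mathbb E\,\Omega(u)\le\epsilon$ for every $u\in\mathcal B$.

Any minimizer $w^*$ of $f$ then satisfies $\mathbb E R(w^*)\le\min_{\mathcal B}R+\epsilon$. The definition requires no symmetry or separability, and it covers both penalties and constraints. For example, UFO-MKL uses

$$\tfrac\lambda2\|w\|_{2,p}^2+\alpha\|w\|_{2,1},\qquad p=\tfrac{2\ln F}{2\ln F-1},$$

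where $\|w\|_{2,p}$ is the $p$-norm of the vector of block norms. This is a $(B,\epsilon)$-regularizer for $\lambda=\epsilon/B^2$ and $\alpha=\epsilon/(2B)$, and its strong convexity constant is of order $\epsilon/(B^2\ln F)$.

No deterministic design can guarantee sparsity.

**Proposition 1.** *Let $B\ge2$ and $\mathbb H_j=\mathbb R$. For every deterministic $(B,\epsilon)$-regularizer there is a training set on which the hinge loss objective has a minimizer that selects all $F$ kernels. If $\Omega$ is strictly convex, it is the only minimizer.*

*Proof.* Take $w_0$ with full support and $\|w_0\|_1<1$, and let $x\in\partial\Omega(w_0)$. Since $0\le\Omega\le\epsilon$ on $\mathcal B$, we have $\|x\|_\infty\le\epsilon/(B-1)\le1$. The hinge loss on the single example $(x,+1)$ has gradient $-x$ at $w_0$, so $0\in\partial f(w_0)$. ∎

We therefore use a random regularizer. The two sparsity levels that will turn out to be optimal are

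$$k_{\rm lip}=\frac{B^2\ln^2F\,\ln M}{\epsilon^2},\qquad k_{\rm sm}=\frac{B^2\ln F}{\epsilon}.$$

## 4. SPE-MKL

Our regularizer is a *sorted perturbed entropy* (SPE). Define

$$\eta=\frac{\epsilon}{2B\ln F},\qquad m_1=\min\{F,\lceil\eta^{-2}\ln M\rceil\},\qquad m_2=\min\{F,\lceil B/\eta\rceil\}.$$

Note that $\eta^{-2}\ln M=4k_{\rm lip}$ and $B/\eta=2k_{\rm sm}$. For $i=1,\dots,F$ let

$$\pi_i=\frac{Bm_1}{(m_1+i)^2}+\frac{Bm_2}{(m_2+i)^2},\qquad \psi_i(r)=\int_0^r\ln\frac{s+\pi_i}{\pi_F}\,ds ,$$

and for $r\in\mathbb R_+^F$ let $\Psi(r)=\sum_i\psi_i(r_{(i)})$. Draw independent Gumbel variables $\xi_1,\dots,\xi_F$ once, and set $\alpha_j=\eta(\xi_{(1)}-\xi_j)\ge0$. The regularizer is

$$\Omega(w)=\sum_{j=1}^F\alpha_j\|w^j\|+\frac\eta8\,\Psi\big(\|w^1\|,\dots,\|w^F\|\big)\quad\text{for } w\in\mathcal B, \tag{3}$$

and $\Omega=\infty$ outside $\mathcal B$.

The two terms are matched to each other. The random thresholds separate the $m$-th best kernel from the $k$-th best by roughly $\eta\ln(k/m)$. An ordinary entropy would smooth over such gaps. In (3) the shift $\pi_i$ depends on the rank, so the entropy can keep $k$ kernels active only if that gap is a small multiple of $\eta\ln(k/m)$. Because the shifts are summable, strong convexity is preserved.

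Let $W=\nabla\Omega^*$. Since $\Omega$ depends only on the block norms, $W^j(\theta)=r_j\theta^j/\|\theta^j\|$ (zero if $\theta^j=0$), where $r$ solves

$$\max\Big\{\sum_jv_jr_j-\frac\eta8\Psi(r)\ :\ r\ge0,\ \sum_jr_j\le B\Big\},\qquad v_j=\|\theta^j\|-\alpha_j . \tag{4}$$

Problem (4) involves only $F$ numbers. After sorting $v$, it is separable with chain constraints and one budget constraint. It can be solved by pooling adjacent violators (Best et al., 2000) with a search over one multiplier. The norms $\|\theta^j\|$ are maintained through kernel evaluations, as in UFO-MKL.

> **Algorithm 1** The SPE-MKL algorithm.
>
> 1. **Input:** $B,\epsilon,M,T$
> 2. **Initialize:** draw $\xi$ and set $\theta_1=0$
> 3. **for** $t=1,\dots,T$ **do**
> 4. &emsp; $w_t=W(\theta_t)$
> 5. &emsp; Draw $i_t$ uniformly from $\{1,\dots,N\}$ and take $g_t\in\partial\ell_{i_t}(w_t)$
> 6. &emsp; $\theta_{t+1}=(1-\gamma_t)\theta_t-\gamma_tg_t$, where $\gamma_t=2/(t+1)$
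> 7. **end for**
> 8. **Output** $w_t$ with probability $t/A_T$, where $A_t=t(t+1)/2$

By induction, $\theta_{t+1}=-\sum_{s\le t}(s/A_t)\,g_s$.

### 4.1. Convergence rate guarantee

**Lemma 1.** *The function (3) is a $(B,\epsilon)$-regularizer. For every $\xi$ it is $\mu$-strongly convex w.r.t. $\|\cdot\|_{2,1}$, with $\mu=\eta/(24B)=\epsilon/(48B^2\ln F)$.*

*Proof.* The sequence $\pi_i$ is decreasing, with $\pi_1\le B/2$, $\pi_F\ge B/(2F^2)$ and $\sum_i\pi_i\le2B$. Hence $0\le\psi_i(r)\le r\ln(3F^2)\le3r\ln F$ for $r\le B$. Also $\mathbb E\alpha_j=\eta\ln F$. On $\mathcal B$ this gives $0\le\Omega$ and $\mathbb E\,\Omega\le\frac{11}8B\eta\ln F\le\epsilon$.

For $i<i'$ the function $\psi_i-\psi_{i'}$ is nondecreasing. Exchanging pairs therefore shows that $\Psi(r)=\max_\rho\sum_j\psi_{\rho(j)}(r_j)$, where $\rho$ ranges over permutations. A maximum of $\mu$-strongly convex functions is $\mu$-strongly convex, so we may fix $\rho$.

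Write $\psi_i(r)=r\ln(\pi_i/\pi_F)+\tilde\psi_i(r)$, where $\tilde\psi_i'(r)=\ln(1+r/\pi_i)$. The first part contributes a nonnegative multiple of a norm. The function $x\mapsto\tilde\psi_i(\|x\|)$ is $C^2$. At $\|x\|=r>0$, its Hessian eigenvalues are $1/(r+\pi_i)$ and $\ln(1+r/\pi_i)/r\ge1/(r+\pi_i)$. By Cauchy–Schwarz, the second derivative of $\sum_j\tilde\psi_{\rho(j)}(\|w^j\|)$ at $w\in\mathcal B$ in direction $d$ is at least

$$\sum_j\frac{\|d^j\|^2}{\|w^j\|+\pi_{\rho(j)}}\ge\frac{\|d\|_{2,1}^2}{3B}.$$

Multiplying by $\eta/8$ completes the proof. ∎

The rate now follows from the usual analysis of weighted dual averaging (Xiao, 2010; Bach, 2015), which we include for completeness. From now on in this section, $w^*$ is the unique minimizer of $f$.

**Theorem 1.** *Assume (1). For every $\xi$ and $T$, with expectation over the sampled examples,*

$$\sum_{t=1}^T\frac t{A_T}\,\mathbb Ef(w_t)-f(w^*)\le\frac{32}{\mu(T+1)}=\frac{1536\,B^2\ln F}{\epsilon\,(T+1)} .$$

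*Proof.* We have $\|g_t+\theta_t\|_{2,\infty}\le4$ and $w_t\cdot\theta_t=\Omega(w_t)+\Omega^*(\theta_t)$. So (F1) gives

$$\Omega^*(\theta_{t+1})\le(1-\gamma_t)\Omega^*(\theta_t)-\gamma_t\big(g_t\cdot w_t+\Omega(w_t)\big)+8\gamma_t^2/\mu .$$

Multiply by $A_t$ and sum, using $A_t(1-\gamma_t)=A_{t-1}$, $A_t\gamma_t=t$ and $A_t\gamma_t^2\le2$. Since $\Omega^*(\theta_{T+1})\ge\theta_{T+1}\cdot w^*-\Omega(w^*)$, we obtain

$$\sum_{t\le T}t\,\big(g_t\cdot(w_t-w^*)+\Omega(w_t)-\Omega(w^*)\big)\le16T/\mu .$$

Finally, $\mathbb E[g_t\cdot(w_t-w^*)\mid w_t]\ge R(w_t)-R(w^*)$. Divide by $A_T$. ∎

### 4.2. Sparsity guarantee for Lipschitz losses

Define the *scores* $z_j(\theta)=\|\theta^j\|/\eta+\xi_j$, so that $v_j=\eta(z_j-\xi_{(1)})$ in (4). The first step is deterministic: a large support forces many scores to be close.

**Lemma 2.** *Let $m\in\{m_1,m_2\}$ and suppose that $k=\|W(\theta)\|_{2,0}>m$. Then*

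$$z_{(m)}(\theta)-z_{(k)}(\theta)\le\tfrac18\ln\big(3(1+k/m)^2\big).$$

*Proof.* Let $r$ solve (4). Order the indices so that $r$ is nonincreasing, breaking ties by decreasing $v_j$. Then $v$ is also nonincreasing, since otherwise exchanging two entries of $r$ would improve (4).

For small $s>0$, subtract $s$ from $r_k$ and add $s/m$ to each of $r_1,\dots,r_m$. This preserves feasibility and the order, because $r_k$ is the last positive entry. The derivative of the objective at $s=0$ must be nonpositive. Using the concavity of the logarithm,

$$v_m-v_k\le\frac\eta8\Big(\frac1m\sum_{i\le m}\ln(r_i+\pi_i)-\ln(r_k+\pi_k)\Big)\le\frac\eta8\ln\frac{3B/m}{Bm/(m+k)^2}.\qquad∎$$

The main difficulty is that the relevant $\theta$ depends on $\xi$, and optimization tends to equalize the scores of the active kernels. We need a bound that holds for many $\theta$ at once.

**Lemma 3.** *Fix a finite indexed family of vectors $a$ with $\|a\|_{2,\infty}\le2$, a distribution $P_0$ on it, and $m\in\{m_1,m_2\}$. For a distribution $P$ on the family, let $\theta_P=\mathbb E_Pa$. There is a random variable $Z=Z(\xi)\ge0$ with $\Pr(Z>s)\le2e^{-s/2}$ such that, simultaneously for all $P$,*

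$$\|W(\theta_P)\|_{2,0}\le\frac Cm\Big(m+\frac{\mathrm{KL}(P\|P_0)}{\eta^2}+Z\Big)^2 .$$

*Proof.* The claim is trivial if $m=F$. Otherwise $m\ge1/\eta\ge2\ln F$. We use the test function

$$\chi(x)=\tfrac14e^{2x}\ \text{ for }x\le0,\qquad\chi(x)=-1\ \text{ for }x>0 .$$

*Step 1: an exponential moment.* Let $q$ be the density of $\xi_j+b$, for any real $b$. The function $e^xq(x)$ is increasing. Hence $q(x)\le q(0)e^{-x}$ for $x\le0$, and the reverse inequality holds for $x\ge0$. Since $e^\chi-1\le2\chi$ on $x\le0$,

$$\mathbb Ee^{\chi(\xi_j+b)}-1\le q(0)\Big(\int_{-\infty}^0\tfrac12e^{x}dx-(1-e^{-1})\int_0^\infty e^{-x}dx\Big)\le0 . \tag{5}$$

*Step 2: change of measure.* Let $n=\lceil320/\eta^2\rceil$. For an $n$-tuple from the family with average $\hat\theta$, and an integer $t$, put $G_t=\sum_j\chi(z_j(\hat\theta)-t)$. By (5) and independence, $\mathbb E_\xi e^{G_t}\le1$ for each tuple. Therefore

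$$Y=\tfrac13\sum_{t\in\mathbb Z}2^{-|t|}\,\mathbb E_{P_0^n}e^{G_t}$$

satisfies $\mathbb E_\xi Y\le1$. By (F3), for all $\xi$, $P$ and $t$,

$$\mathbb E_{P^n}G_t\le n\,\mathrm{KL}(P\|P_0)+|t|+\ln3+\ln Y . \tag{6}$$

Set $Z_1=\max\{\ln Y,0\}$, $Z_2=\max\{\|\xi\|_\infty-\ln(2F),0\}$ and $Z=Z_1+Z_2$. Markov's inequality gives $\Pr(Z_1>s)\le e^{-s}$. The bound $\Pr(|\xi_j|>s)\le2e^{-s}$ gives $\Pr(Z_2>s)\le e^{-s}$. So $Z$ has the stated tail.

*Step 3: the effect of sampling.* Fix $\xi$ and $P$, and write $z=z(\theta_P)$. Under $P^n$, the error $\zeta_j=z_j(\hat\theta)-z_j$ satisfies $\Pr(|\zeta_j|\ge s)\le2e^{-10s^2}$, by (F2) with $b=4$. For $x\le-1$ we have $10x^2\ge8-2x$, and hence

$$\mathbb E\chi(x+\zeta_j)\ge\tfrac14e^{2x-2}(1-2e^{-10})-2e^{-10x^2}\ge\tfrac1{32}e^{2x}. \tag{7}$$

For every other $x$, this expectation is at least $-1$.

*Step 4: counting.* Let $k=\|W(\theta_P)\|_{2,0}$. We may assume $k\ge2m$. Choose $t=\lceil z_{(m)}\rceil+1$. Inequality (7) applies to $x=z_{(i)}-t$ for every $i\ge m$. For $m\le i\le k$, Lemma 2 gives

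$$e^{2(z_{(i)}-t)}\ge e^{-4}\big(3(1+k/m)^2\big)^{-1/4}\ge c\sqrt{m/k}.$$

There are at least $k/2$ such ranks. The ranks $i>k$ contribute nonnegative terms, and the ranks $i<m$ contribute at least $-m$ in total. Thus

$$\mathbb E_{P^n}G_t\ge c\sqrt{km}-m .$$

Moreover $|t|\le2/\eta+\|\xi\|_\infty+2\le4m+Z_2$. Substituting in (6) gives $\sqrt{km}\le C\big(m+\eta^{-2}\mathrm{KL}(P\|P_0)+Z\big)$. ∎

**Theorem 2.** *Assume (1). Then $\|w^*\|_{2,0}\le Ck_{\rm lip}$, both in expectation and with probability at least $1-e^{-k_{\rm lip}}$. The same holds for each iterate $w_t$ of Algorithm 1. For fixed inputs $x_1,\dots,x_N$, one event of this probability gives the bound on $w^*$ for all labelings and all scalar losses at once.*

*Proof.* If $m_1=F$, then $F\le Ck_{\rm lip}$ and there is nothing to prove. Otherwise $m_1\ge\eta^{-2}\ln M$. For a fixed probability vector $\nu$ on the examples, let

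$$\Theta_\nu=\sum_i\nu_i\operatorname{conv}\{a_{i1},\dots,a_{iM}\},\qquad P_0(i,y)=\nu_i/M .$$

Each point of $\Theta_\nu$ equals $\theta_P$ for some $P$ with first marginal $\nu$, and such a $P$ has $\mathrm{KL}(P\|P_0)\le\ln M$. By Lemma 3,

$$\sup_{\theta\in\Theta_\nu}\|W(\theta)\|_{2,0}\le C(m_1+Z)^2/m_1 .$$

The right side has expectation at most $Cm_1$. It is also at most $Cm_1$ when $Z\le2m_1$, and this fails with probability at most $2e^{-4k_{\rm lip}}\le e^{-k_{\rm lip}}$.

The optimality condition gives $w^*=W(\theta)$ for some $\theta\in-\partial R(w^*)$. This $\theta$ lies in $\Theta_\nu$ for the uniform $\nu$. For scalar losses, that set depends only on the inputs.

For the iterates, $w_1=0$. Condition on $i_1,\dots,i_t$, which are independent of $\xi$. Then $\theta_{t+1}\in\Theta_\nu$ with $\nu_i=\sum_{s\le t:\,i_s=i}s/A_t$. ∎

By a union bound, all $T$ iterates are sparse with probability at least $1-Te^{-k_{\rm lip}}$.

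### 4.3. Sparsity guarantee for smooth losses

For smooth losses we use a better $P_0$ in Lemma 3, built from the solution for an independent draw of the regularizer.

**Theorem 3.** *For smooth scalar losses, $\mathbb E\|w^*\|_{2,0}\le Ck_{\rm sm}$. Moreover $\mathbb E\|w_{t+1}\|_{2,0}^{1/2}\le Ck_{\rm sm}^{1/2}$ for every $t\ge\eta^{-2}$.*

*Proof.* As before we may assume $m_2<F$, so that $m_2\ge B/\eta$. Put

$$\sigma_i(w)=-h_i'(w\cdot\phi(x_i)),\qquad D(w,w')=\frac1N\sum_i\big(\sigma_i(w)-\sigma_i(w')\big)^2 .$$

Applying (2) twice at the midpoint gives

$$R\Big(\frac{w+w'}2\Big)\le\frac{R(w)+R(w')}2-\frac18D(w,w'). \tag{8}$$

Let $V(\xi)=\min f$. Let $\xi'$ be an independent copy of $\xi$, with minimizer $w'$. The vector with coordinates $\xi''_j=\max\{\xi_j,\xi'_j\}-\ln2$ has the same law as $\xi$. Its thresholds satisfy

$$\alpha_j(\xi'')\le\min\{\alpha_j(\xi),\alpha_j(\xi')\}+\eta\,|\xi_{(1)}-\xi'_{(1)}| .$$

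Evaluate the objective for $\xi''$ at $(w^*+w')/2$. By (8) and the convexity of the regularizer,

$$\tfrac18D(w^*,w')\le\tfrac12\big(V(\xi)+V(\xi')\big)-V(\xi'')+\eta B\,|\xi_{(1)}-\xi'_{(1)}| .$$

The function $V$ is $2\eta B$-Lipschitz in the sup norm, and hence in the Euclidean norm. So the three values of $V$ have a common mean and, by (F4), variance at most $C\eta^2B^2$. Also, $\xi_{(1)}-\xi'_{(1)}$ is a difference of two independent Gumbel variables. Therefore

$$\mathbb E\,D(w^*,w')^2\le C\eta^2B^2 . \tag{9}$$

Let $P_w$ give mass $(1\pm\sigma_i(w)/2)/(2N)$ to the vector $\pm2\phi(x_i)$. Its mean is $-\nabla R(w)$, so $w^*=W(\theta_{P_{w^*}})$. Every mass is at least $1/(4N)$. Bounding KL by the chi-square divergence gives $\mathrm{KL}(P_w\|P_{w'})\le\frac12D(w,w')$. Condition on $\xi'$ and apply Lemma 3 with $P_0=P_{w'}$ and $m=m_2$. With (9),

$$\mathbb E\|w^*\|_{2,0}\le\frac C{m_2}\Big(m_2^2+\frac{B^2}{\eta^2}+1\Big)\le Cm_2 .$$

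For the iterates, use the family $\pm2\phi(x_{i_s})$, $s\le t$. Let $P$ have masses $\frac s{2A_t}(1\pm\sigma_{i_s}(w_s)/2)$, so that $\theta_P=\theta_{t+1}$. Define $P_0$ in the same way with $w'$ in place of $w_s$. The family and $P_0$ are independent of $\xi$. Since $i_s$ is independent of $(w_s,w')$, the chi-square bound gives

$$\mathbb E\,\mathrm{KL}(P\|P_0)\le\sum_{s\le t}\frac s{2A_t}\mathbb ED(w_s,w')\le\sum_{s\le t}\frac s{A_t}\mathbb ED(w_s,w^*)+\mathbb ED(w^*,w').$$

By (2) and $-\nabla R(w^*)\in\partial\Omega(w^*)$, we have $D(w,w^*)\le2(f(w)-f(w^*))$. Theorem 1 and (9) bound the right side by $CB/(\eta t)+C\eta B\le C\eta B$. Now take square roots in Lemma 3, and then expectations. ∎

## 5. Lower Bounds

We show that Theorems 1–3 cannot be improved by choosing another regularizer. It suffices to take $M=2$, inputs $x\in[-1,1]^F$ and the linear kernels $\phi^j(x)=x_j$. In this section $\Omega$ is an arbitrary $(B,\epsilon)$-regularizer on $\mathbb R^F$. It need not be strongly convex.

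### 5.1. Number of selected kernels

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds for $B\ge5$, $\epsilon\le c$ and $F\ge(B/\epsilon)^C$. For every $(B,\epsilon)$-regularizer there is a training set on which, with probability at least $3/4$, every minimizer of the hinge loss objective selects at least $cB^2\ln^2F/\epsilon^2$ kernels. The same holds for the logistic loss with $cB^2\ln F/\epsilon$.*

The proof merges two problems with disjoint features. If both have sparse solutions, averaging those solutions lowers the objective by a definite amount. We can merge about $\ln F$ times, but the total decrease is only $O(\epsilon)$.

*Proof.* Let $h(s)=\max\{1-s,0\}$ and $s_0=1$ for the hinge loss. Let $h(s)=\ln(1+e^{-s})$ and $s_0=\ln3$ for the logistic loss.

*Step 1: the training sets.* For $S\subseteq\{1,\dots,F\}$, let $x_j=2s_0/B+U_j$ for $j\in S$, and $x_j=0$ otherwise. The $U_j$ are independent and uniform on the midpoints of $1000F$ equal subintervals of $[-\frac12,\frac12]$. The label is independent of $x$ and equals $+1$ with probability $3/4$. This is the empirical distribution of a finite training set. Up to an additive constant, its risk is

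$$R_S(w)=\mathbb E\,g(X_S(w)),\qquad X_S(w)=w\cdot x-s_0,$$

where $g(s)$ is $\frac34h(s_0+s)+\frac14h(-s_0-s)$ minus its minimum. The function $g$ is convex, nonnegative and 1-Lipschitz, and it vanishes only at $0$.

Let $n_i=2^i\lceil F^{1/8}\rceil$ for $0\le i\le I=\lfloor\frac18\log_2F\rfloor$, so that $n_i\le2F^{1/4}$. We use only sets of these sizes. Let $u_S=(B/|S|)\mathbf 1_S$. For $C\ge16$ we have $B/\sqrt{|S|}\le\epsilon$, and hence

$$\mathbb E|X_S(u_S)-s_0|\le\epsilon,\qquad R_S(u_S/2)\le\epsilon . \tag{10}$$

Fix an integer $k$ with $B^2\le k\le n_0$, and a small absolute constant $\kappa\le1/32$. We may assume $\epsilon\le\kappa$. For a given realization of $\Omega$, call $S$ *good* if $\Omega(0)\le\kappa$, $\Omega(u_S)\le\kappa$, and $R_S+\Omega$ has a minimizer $w_S$ with at most $k$ nonzero coordinates.

*Step 2: sparse solutions have spread-out predictions.* Let $S$ be good and $X=X_S(w_S)$. Comparing with $u_S/2$ gives $\mathbb Eg(X)\le2\kappa$. For small enough $\kappa$, the inequalities of Jensen and Markov imply

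$$|\mathbb EX|\le s_0/2,\qquad\Pr(|X|>1)\le1/10 . \tag{11}$$

The first bound shows that the coordinates of $w_S$ in $S$ sum to at least $B/4$. Their Euclidean norm $\varrho$ is therefore at least $B/(4\sqrt k)$. The $U_j$ can be coupled with continuous uniform variables so that $X$ changes by at most $\varrho/2000$. By (F5),

$$\Pr(|X-b|\le d)\le1/30\quad\text{for all }b\in\mathbb R,\qquad\text{where } d=\frac B{400\sqrt k}. \tag{12}$$

*Step 3: the gain from averaging.* Let $X,X'$ be independent variables of this form, for two good sets. Put $J=\frac12(g(X)+g(X'))-g(\frac{X+X'}2)\ge0$. We claim that $\mathbb EJ\ge\Delta$, where $\Delta=c_0d$ for the hinge loss and $\Delta=c_0d^2$ for the logistic loss, for an absolute constant $c_0\in(0,1]$.

For the logistic loss, (11) and (12) show that with probability at least $1/2$ both variables lie in $[-1,1]$ and differ by more than $d$. Since $g''$ is bounded below by a positive constant on $[-1,1]$, the claim follows.

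For the hinge loss, $g$ has slope $1/4$ on $s>0$ and slope at most $-1/2$ on $s<0$. Also $g(\pm1)\le1/2$. Write $g'(s;\cdot)$ for the directional derivative. For $u\in\{0,u_S\}$, the optimality of $w_S$ and the convexity of $\Omega$ give

$$\mathbb E\,g'\big(X;X_S(u)-X\big)\ge\Omega(w_S)-\Omega(u)\ge-\kappa .$$

We have $X_S(0)=-1$. Using (10) for $u=u_S$, we get $\mathbb E\,g'(X;b-X)\ge-2\kappa$ for both $b=\pm1$. Now $g'(s;b-s)\le g(b)\le1/2$ always, and $g'(s;b-s)\le-1/4$ when $bs<0$. Hence $\Pr(bX\ge0)\ge(1-8\kappa)/3\ge1/4$. By (12), each of the events $X>d$ and $X<-d$ has probability at least $1/5$, and likewise for $X'$.

The function $g(s)-|s|/4$ is convex. So $J\ge\frac14\min\{|X|,|X'|\}$ whenever $X$ and $X'$ have opposite signs. This gives $\mathbb EJ\ge d/50$.

*Step 4: merging.* Keep $\Omega$ fixed and define

$$\Phi(S)=\inf\{R_S(w)+\Omega(w):\|w\|_0\le|S|\}\in[0,\,2+\Omega(0)].$$

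For good $S$ the infimum is attained at $w_S$. For every other $S$, let $w_S$ be a feasible point within $\delta$ of the infimum. Let $\Phi_i$ be the average of $\Phi$ over sets of size $n_i$, and let $p_i$ be the fraction of these sets that are good.

Draw $S,S'$ independently and uniformly among sets of size $n_i$. With probability at least $1-3n_i^2/F$, the three sets

$$S\cap S',\qquad\operatorname{supp}(w_S)\cap S',\qquad\operatorname{supp}(w_{S'})\cap S$$

are empty. In that case $X_{S\cup S'}(\frac{w_S+w_{S'}}2)$ is the average of the independent variables $X_S(w_S)$ and $X_{S'}(w_{S'})$. Convexity and Step 3 give

$$\Phi(S\cup S')\le\tfrac12\big(\Phi(S)+\Phi(S')\big)+\delta-\Delta\,\mathbf 1[S,S'\text{ both good}].$$

Given disjointness, $S\cup S'$ is uniform among sets of size $n_{i+1}$. When $S$ and $S'$ intersect, replace their union by a fresh uniform set of that size. Taking expectations, using $\Delta\le1$ and letting $\delta\to0$, we obtain

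$$\Phi_{i+1}\le\Phi_i-\Delta p_i^2+12\,(3+\Omega(0))\,F^{-1/2}.$$

Sum over $i<I$ and average over $\Omega$. By (10), $\mathbb E\Phi_0\le2\epsilon$. For large enough $C$ this gives

$$\Delta\sum_{i<I}(\mathbb Ep_i)^2\le2\epsilon+48IF^{-1/2}\le3\epsilon .$$

So some fixed set $S$ is good with probability at most $\sqrt{3\epsilon/(\Delta I)}$.

*Step 5: the choice of $k$.* Take $k=\lfloor c_1B^2\ln^2F/\epsilon^2\rfloor$ for the hinge loss and $k=\lfloor c_1B^2\ln F/\epsilon\rfloor$ for the logistic loss. Choose the absolute constant $c_1$ small enough that $\Delta I\ge192\epsilon$. The hypotheses on $\epsilon$ and $F$, with suitable constants, ensure $B^2\le k\le n_0$.

The set $S$ above is then good with probability at most $1/8$. By Markov's inequality, $\max\{\Omega(0),\Omega(u_S)\}>\kappa$ has probability at most $2\epsilon/\kappa\le1/8$. Hence a minimizer with at most $k$ nonzero coordinates exists with probability at most $1/4$. ∎

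### 5.2. Convergence rate

The last bound uses the linear loss $-y\,w\cdot x$, which is both Lipschitz and smooth. It applies to every algorithm, whether or not its output is sparse.

**Theorem 5.** *Let $\epsilon\le B/8$ and $T\ge B^2\ln^2F/\epsilon^2$. Take any $(B,\epsilon)$-regularizer, and any algorithm that knows $\Omega$ and sees the data only through $T$ independent uniformly drawn examples. There is a training set on which, for the linear loss, its output $\hat w$ satisfies*

$$\mathbb E\big[f(\hat w)-\inf f\big]\ge\frac{cB^2\ln F}{\epsilon T}.$$

*Proof.* Let $H(\theta)=\mathbb E\,\Omega^*(\theta)$. Definition 1 gives $H(0)\le0$ and $H(\theta)\ge B\|\theta\|_\infty-\epsilon$. We first find a point where $H$ has a large second difference.

Let $L=\lfloor\log_2F\rfloor$. Choose $b_1,\dots,b_L\in\{\pm1\}^F$ so that every sign pattern of length $L$ occurs in some coordinate. Put $\delta=1/(8\lceil\sqrt T\rceil)$ and $n=\lceil2\epsilon/(BL\delta)\rceil$. The hypotheses give

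$$2\epsilon/B\le Ln\delta\le4\epsilon/B\le1/2 .$$

Run a random walk from $0$ in $L$ stages. Stage $l$ takes fair steps $\pm\delta b_l$ until its net displacement is $\pm n\delta b_l$. The expected total number of steps is $Ln^2$. The walk stays in $[-\frac12,\frac12]^F$ and ends at a point of sup norm exactly $Ln\delta$, where $H\ge\epsilon$.

If $H$ is finite on the finitely many reachable states, its expected increments sum to at least $\epsilon$. So there are a state $\theta$ and a direction $b=b_l$ with $H(\theta)<\infty$ and

$$\Gamma:=\tfrac12\big(H(\theta+\delta b)+H(\theta-\delta b)\big)-H(\theta)\ge\frac\epsilon{Ln^2}\ge\frac{B^2L\delta^2}{16\epsilon}.$$

If $H$ is infinite at some reachable state, the same conclusion holds with $\Gamma=\infty$.

Consider two training sets made of the inputs $\theta+b/2$ and $\theta-b/2$, all labeled $+1$. The first input has frequency $\frac12+\delta$ in one set and $\frac12-\delta$ in the other. The objectives are $f_\pm(w)=\Omega(w)-(\theta\pm\delta b)\cdot w$. For every $w$,

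$$\sum_\pm\big(f_\pm(w)-\inf f_\pm\big)\ge\Omega^*(\theta+\delta b)+\Omega^*(\theta-\delta b)-2\Omega^*(\theta),$$

and the right side has expectation $2\Gamma$.

The laws of the $T$ examples under the two sets do not depend on $\Omega$, and their KL divergence is at most $\frac{32}3T\delta^2\le\frac16$. By Pinsker's inequality, they can be coupled to agree with probability at least $1/2$, independently of $\Omega$. The two expected errors therefore sum to at least $\Gamma$, so one of them is at least $\Gamma/2$. ∎

## 6. Conclusions and Discussion

At a fixed bias, one regularizer attains both the best stochastic convergence rate and the smallest number of selected kernels that a data-independent convex regularizer can guarantee. The guarantees hold for all bounded kernels and all training sets, and they do not depend on the number of examples. By Proposition 1, randomization is necessary for this.

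The results are worst-case statements. Our constants are large, the training sets in Theorem 4 are very large, and we have not evaluated the method empirically. Methods that do not return the minimizer of a convex objective can use fewer kernels, by exactly the logarithmic factors identified here. We have not determined whether the factor $\ln M$ in Theorem 2 is necessary for multiclass or structured losses.
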